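# On the Completeness of Continuous-Time Multi-Agent Pathfinding: Undecidability for Two Agents with Fixed Waits

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporally-relative duplicate pruning was introduced to make Conflict-Based Search terminate on unsolvable multi-agent pathfinding instances with rational action durations. We show that no algorithm achieves this for irrational durations, even with two agents. Solvability is undecidable for two equal disks that may touch but not overlap, wait in unit steps, and travel at two different fixed speeds along the straight edges of a directed graph with rational coordinates.

If waits may have any duration and edges may be piecewise-linear motions, the threshold rises by exactly one agent: solvability is decidable for two agents and undecidable for three. If touching counts as a conflict, we give a complete algorithm for two agents with arbitrary algebraic durations. Our construction also shows that reachability is undecidable for two-clock timed automata with algebraic constants.

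## Introduction

Multi-agent pathfinding (MAPF) asks for paths that take a set of agents to their goals without collisions. In its continuous-time form, MAPF$_R$ (Walker, Sturtevant, and Felner 2018), agents have shapes and actions have real durations.

Conflict-Based Search (CBS) (Sharon et al. 2015) can run forever when there is no solution. Walker and Sturtevant (2024) address this with temporally-relative duplicate pruning (TRDP), which identifies joint states that differ only by a shift in time. When all durations are rational, a setting they call MAPF$_Q$, finitely many states remain. They point out that no complete algorithm is known for MAPF$_R$ in general.

The first case to consider is a single pair of agents. This is the unit on which CBS resolves conflicts, and its temporally-relative state contains just one bounded real number. We prove that this case is already undecidable, and we find the exact number of agents at which completeness is lost in both common models of waiting.

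| Waits | Touching | Two agents | Three or more agents |
|---|---|---|---|
| Fixed durations | allowed | **undecidable** (Theorem 9) | undecidable |
| Any duration | allowed | **decidable** (Theorem 13) | **undecidable** (Theorem 12) |
| Either | a conflict | **decidable** (Theorem 13) | not addressed |

All entries concern equal disks on directed graphs with algebraic durations. Theorem 9 uses only straight edges, while Theorem 12 uses piecewise-linear motions. We also show that two-agent MAPF$_Q$ with fixed waits on directed graphs is PSPACE-hard. So even in the domain of TRDP, no polynomial-time solver can serve as a termination test unless P = PSPACE.

## Problem Definition

An instance has a directed graph whose vertices are distinct rational points in the plane. Each edge $e$ has a duration $w(e)>0$ and a *motion*, a continuous piecewise-linear map from $[0,w(e)]$ to the plane that leads from its tail to its head through rational corner points. An edge is *straight* if its motion is linear. Durations and corner times are real algebraic numbers, given exactly.

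The agents are disks of a common rational diameter $D$. Each begins at its start vertex at time 0, follows a finite path, and then remains at its goal. There are two models of waiting.

- With **fixed waits**, as in the TRDP setting, every vertex has a stationary self-directed edge, and each action begins when the previous one ends. The waits are *unit* if these edges have duration 1.
- With **free waits** (Andreychuk et al. 2019), an agent may pause at any vertex for any real duration.

A *conflict* occurs when two centers are at distance less than $D$, so touching is allowed (Combrink, Roselli, and Fabian 2025). In the *strict* variant, distance exactly $D$ is also a conflict. An instance is *solvable* if it has conflict-free paths. An algorithm is *complete* if it always terminates, with a solution or with a correct report that none exists.

## Background and Motivation

Solvability of classic MAPF on undirected graphs can be decided in polynomial time (Kornhauser, Miller, and Spirakis 1984). For disks that move one at a time, it is NP-hard (Agafonov and Yakovlev 2025) and in fact PSPACE-complete (Zhang, Kamiyama, and Yoshiwatari 2026). Those reductions use an unbounded number of agents. In continuous time, the termination guarantee of OC-CBS (Combrink, Roselli, and Fabian 2025) concerns solvable instances.

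The closest earlier result is due to Miller (2000), who proved that reachability in timed automata with algebraic constants is undecidable by simulating two-counter machines. That simulation keeps the counters in separate clocks. Two agents offer only one relative time, as do two clocks. With integer constants, two-clock reachability is PSPACE-complete (Fearnley and Jurdziński 2013).

We therefore keep the counters in the *system* rather than in its state. Certain paths of our system behave like very short edges, and these edges form a smaller copy of the system whose lengths encode a later configuration of the machine.

The general idea of self-simulation comes from cellular automata and tilings (Gács 2001; Durand, Romashchenko, and Shen 2012). Self-similar piecewise translations of an interval were constructed by Boshernitzan and Kornfeld (1995). Our systems are nondeterministic and have irrational constants, so their reachability problem differs from the one for rational piecewise affine maps (Ghahremani, Kelmendi, and Ouaknine 2023).

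## Lag Systems in MAPF$_R$

Suppose one agent has time $x$ left in its action when the other begins an action of duration $\ell\ge x$. When the first agent finishes, the second has $\ell-x$ left. We isolate this operation.

**Definition 1. Lag system:** A lag system is a directed multigraph with a real length on each edge and two distinct marked nodes $p_{\rm in},p_{\rm out}$. A state is a node together with a *lag* $x\ge0$. An edge of length $\ell$ can be taken if $x\le\ell$, and it changes the lag to $\ell-x$. A *run* is a finite sequence of such steps. The system *accepts* if there is a run from $(p_{\rm in},0)$ to $(p_{\rm out},0)$.

We now realize any finite lag system with lengths in a real number field $K$ by two agents. First put it in *normal form*:

1. Delete the edges of negative length.
2. Add an edge of length 0 from $p_{\rm out}$ to a new node $p_{\rm end}$.
3. Scale by a positive rational so that all lengths lie in $[0,\frac14]$.

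Acceptance now means reaching $p_{\rm end}$, and every lag along the way lies in $[0,\frac14]$.

### Gates

Take $D=5$ and unit waits. One agent, the *pacer*, moves at speed 1 on the directed triangle
$$P=(-3,0)\to P'=(3,0)\to Z=(0,4)\to P.$$
Its start and goal are $P$. The sides have lengths 6, 5 and 5, so it leaves vertices only at integer times.

The other agent is the *driver*. For rational $\xi\in[0,1)$, a *gate* is the directed straight-edge path through
$$A_1=(\xi-\tfrac{13}4,10),\quad A_2=(\xi-\tfrac{13}4,4),\quad A_3=(\xi,\tfrac{103}{16}),\quad A_4=(\xi+\tfrac{13}4,4),\quad A_5=(\xi+\tfrac{13}4,10).$$
Its edges have lengths $6,\frac{65}{16},\frac{65}{16},6$. The driver traverses them at a speed $v\in K$ with $v\ge33$. Put $\kappa=\frac12-\frac{65}{8v}\in(\frac14,\frac12)$. If the driver leaves $A_2$ at time $s$, its *phase* is $s-\xi+\frac14 \bmod 1$. Waiting does not change the phase.

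**Lemma 2.** *Every conflict-free passage through a gate has phase in $[0,\kappa]$. Conversely, if the pacer circles without waiting, a passage with such a phase can be made conflict-free by waiting at $A_1$.*

*Proof.* Every point of the path $A_2A_3A_4$ is at distance less than 5 from $Z$. While the driver is on this path, the pacer therefore advances monotonically along $Z\to P\to P'\to Z$ without passing $Z$.

A driver at $A_2$ blocks the side $ZP$ and all points of $PP'$ with abscissa below $\xi-\frac14$. A driver at $A_4$ blocks $P'Z$ and all points of $PP'$ with abscissa above $\xi+\frac14$. So the pacer is moving on $PP'$ between these two abscissas from the moment the driver leaves $A_2$ until it reaches $A_4$.

That takes at least $\frac12-\kappa$, so the pacer's initial abscissa is $\xi-\frac14+y$ with $y\in[0,\kappa]$. Its abscissa equals the time modulo 1, so $y$ is the phase.

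Conversely, given $y\in[0,\kappa]$, choose an integer wait at $A_1$ that produces this abscissa, and pass through without stopping. When the driver is at $A_1,\dots,A_5$, the pacer is on $PP'$ with abscissa within $\frac12,\frac14,\frac14,\frac14,\frac12$ of $\xi$, respectively.

Let $(\alpha,\beta)$ be the vector from the pacer to the driver. Then $-3\alpha+4\beta\ge25$ at $A_1,A_2,A_3$, and $3\alpha+4\beta\ge25$ at $A_3,A_4,A_5$. These inequalities persist along the edges by linearity, and each implies distance at least 5. ∎

### Links

Give each node $p$ two gates, $(p,0)$ and $(p,1)$, with all values of $\xi$ distinct. A lag $x$ is represented by phase $x$ at $(p,0)$ and by phase $\kappa-x$ at $(p,1)$.

A *link* is a path at height at least 10, out of the pacer's reach, from the end of one gate to the beginning of another. Its duration modulo 1 determines the change in phase. For each lag edge $p\to p'$ of length $\ell$, add two links:

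- one from $(p,0)$ to $(p',1)$ that adds $\kappa-\ell$ to the phase;
- one from $(p,1)$ to $(p',0)$ that adds $\ell-\kappa$.

Link the driver's start $(0,10)$ to $(p_{\rm in},0)$ so that the first phase is 0. Link both gates of $p_{\rm end}$ to the driver's goal $(1,10)$. For now, take $v=33$ and build each link from two straight edges with suitable durations in $K$.

**Lemma 3.** *This two-agent instance is solvable if and only if the lag system accepts.*

*Proof.* Suppose the current phase represents $x\in[0,\frac14]$. After a link for an edge of length $\ell$, the phase is $\kappa-(\ell-x)$ or $\ell-x$, according to the gate reached. Since $|\ell-x|\le\frac14$ and $\frac14<\kappa<\frac12$, this lies in $[0,\kappa]$ modulo 1 exactly when $\ell-x\ge0$. In that case it represents $\ell-x$.

By Lemma 2, a solution gives a run to $p_{\rm end}$. Conversely, the driver can follow such a run while the pacer circles, after which the pacer stops at $P$. ∎

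## Mechanics of Self-Simulation

Fix a real number field $K$ of degree $d\ge8$ and a deterministic two-counter machine. It is undecidable whether such a machine halts when started with zero counters (Minsky 1967). We construct a finite lag system over $K$ that accepts exactly when the machine halts.

The *alternating sum* of a path is $\ell_1-\ell_2+\ell_3-\cdots$. Wherever it can be taken, a path with an odd number of edges acts like one edge whose length is that sum. We want every edge to be reproduced in this way at a smaller scale.

Giving each edge its own path would require more edges than the system has. We avoid this by sorting the edges into a few *types*. One long path computes a *master* edge for each type, and all edges of that type are derived from the master by integer addresses. A loop of constant size then shrinks all the addresses of the type.

### Numbers

Choose an integer basis $u_1=1,u_2,\dots,u_d\in(0,1]$ of the ring of integers $\mathcal O$ of $K$. Define the *height* by $\|\sum m_iu_i\|=\sum|m_i|$. Then $\|ab\|=O(\|a\|\|b\|)$.

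For any integer $T\ge1$, the $(T+1)^d$ sums $\sum m_iu_i$ with $0\le m_i\le T$ are distinct and lie in $[0,dT]$. Two of them therefore differ by some $\rho_0\in\mathcal O$ with $0<\rho_0\le dT^{1-d}$ and $\|\rho_0\|\le dT$. In particular, we can fix $\mu\in\mathcal O$ with $0<\mu\le\frac14$.

Now let $T$ be a large power of two, and put
$$\rho=\mu\rho_0,\qquad \theta=\rho^3,\qquad n=T^6,\qquad W=3n+2.$$
Thus $\rho=O(T^{-7})$, $\|\rho\|=O(T)$ and $\rho/\mu\in\mathcal O$. Implied constants may depend on $K$ and the machine, but not on $T$.

### Types

We represent counter value $c_j$ by $\delta_j=\mu^{c_j}$. A *form* is an expression $a_0+a_1\delta_1+a_2\delta_2$. For a transition $r$ and a form $\lambda$, let $\lambda^r$ be the updated form: replace $\delta_j$ by $\mu\delta_j$ if $r$ increments counter $j$, and by $\delta_j/\mu$ if $r$ decrements it.

Every state except the halting state $q_h$ has either one incrementing transition, or a zero branch and a decrementing nonzero branch. Give these transitions the *flags*
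$$f=1,\qquad f=2\delta_j-1,\qquad f=1-2\delta_j,$$
respectively. A flag lies in $[\frac12,1]$ when its transition is enabled, and in $[-1,-\frac12]$ otherwise. Add an isolated state $*$ with one transition to itself, which has flag 1 and changes nothing.

A *digit* is one of the forms
$$0,\qquad \pm1,\qquad \pm u_i\delta_j,\qquad \pm\operatorname{frac}(2^bu_i)\quad(0\le b\le10\log_2T),$$
where frac is the fractional part. For $\delta\in(0,1]^2$, every digit has value in $[-1,1]$.

A *type* is a triple $(q,\lambda,g)$ consisting of a state, a form and a *delay* $g\in\{1,2\}$. The integer $M$ below will be fixed shortly.

- Every state, including $*$, has types of delay 1 with forms $1$, $2$, $\pm(1-2\delta_j)$, and $W+3+\sigma$ for each digit $\sigma$.
- The state $*$ also has types of both delays with forms $W$, $M+3$, $M-1$, $M-6+5\theta$ and $3+M\theta$.

There are $O(\log T)$ types.

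### The Blueprint

The *blueprint* is a finite directed bipartite graph with node classes 1 and 2. Each edge has a type, whose delay is the class of the edge's tail.

Each type $\tau$ has a *station*, with nodes $H,Y,X'$ in class 1 and $X,H',Y'$ in class 2. A station has eight edges, all of state $*$:

| Form | Entry half | Exit half |
|---|---|---|
| $M+3$ | $H\to X$ | $X'\to H'$ |
| $M-1$ | $X\to Y$ | $Y'\to X'$ |
| $M-6+5\theta$ | $Y\to X$ | $X'\to Y'$ |
| $3+M\theta$ | $X\to H$ | $H'\to X'$ |

A *chain* with state $q$, flag $f$ and *target* $\gamma$ is a path of $2n+3$ edges from class 1 to class 2 through new nodes. Its forms are
$$f,\ \ W,\ \ W+3+\sigma_1,\ \ W,\ \ W+3+\sigma_2,\ \ \dots,\ \ W,\ \ W+3+\sigma_n,\ \ W,\ \ 2.$$
The odd-numbered edges have state $q$, and the even-numbered edges have state $*$. The digits are chosen so that, as forms,
$$\sigma_1+\dots+\sigma_n=\gamma-f. \tag{1}$$
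Since $W=3n+2$, the chain has alternating sum $\gamma$.

For each transition $r:q\to q'$ and each type $\tau=(q',\lambda,g)$, add a chain from $H_\tau$ to $H'_\tau$. It has state $q$, the flag of $r$, and target
$$\gamma=\theta\,(M-\rho^g\lambda^r).$$
Also add a *halting chain* between two new nodes $p_{\rm in}$ and $p_{\rm out}$, with state $q_h$, flag 1 and target 0.

The number $m$ of blueprint edges is $O(T^6\log T)$ and does not depend on $M$ or on the digits chosen. Give the edges the distinct *addresses* $5,10,\dots,5m$, and set
$$M=5(m+1),\qquad \eta=2M\rho.$$

### Levels

At *level* $t=0,1,2,\dots$, the state $*$ is *active* with $\delta=(1,1)$. If the machine runs for at least $\lfloor t/4\rfloor$ steps, its state after that many steps is also active, with its counter values. For a type $(q,\lambda,g)$ with $q$ active at $t$, write $\lambda[t]$ for the resulting value of $\lambda$.

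Make three copies of each blueprint node $p$, written $p^t$ with $t$ read modulo 3. Level $t$ consists of the following edges, **with every length multiplied by $\rho^t$**.

1. **Copies.** Each blueprint edge $p\to p'$ of type $(q,\lambda,g)$, with $q$ active at $t$, gives an edge $p^t\to p'^t$ of length $\lambda[t]$.
2. **Masters.** Each type $\tau=(q,\lambda,g)$, with $q$ active at $t+g$, gives an edge $H_\tau^t\to H_\tau'^t$ of length $M-\rho^g\lambda[t+g]$.
3. **Feeders.** Each blueprint edge $p\to p'$, of type $\tau$, delay $g$ and address $a$, gives an edge $p^{t+g}\to H_\tau^t$ of length $a$ and an edge $H_\tau'^t\to p'^{t+g}$ of length $M-a$.

Let $S_\infty$ be the lag system containing all levels, with marked nodes $p_{\rm in}^0$ and $p_{\rm out}^0$. Let $S$ be its finite part consisting of levels 0, 1 and 2. The system $S$ refers only to the initial configuration, so it can be written down without running the machine.

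## Theoretical Analysis

We first show that the chains exist. We then show that each level reproduces edges of later levels, and that no unintended path can do so. Together these facts give undecidability.

**Lemma 4.** *For all large $T$, we have $\eta\le\frac1{20}$, every type form $\lambda$ and updated form $\lambda^r$ has absolute value at most $2M$ on $(0,1]^2$, and (1) can be satisfied for every chain. Such a $T$ and such digits can be computed.*

*Proof.* We have $\eta=O(T^{-1}\log T)$. The bound on the forms follows from $M\ge5(2n+4)$.

Write $\gamma-f=a_0+a_1\delta_1+a_2\delta_2$. The coefficients lie in $\mathcal O$ because $\rho/\mu$ does. Types that involve $\delta$ have delay 1 and $\delta$-coefficients of bounded height, so $\|a_1\|,\|a_2\|=O(T^4)$. Hence $a_1\delta_1+a_2\delta_2$ is a sum of $O(T^4)$ digits.

The constant term of every type has height $O(T^{10})$; in particular, $\|M\theta\|=O(T^9\log T)$. Since $\|\theta\rho^g\|=O(T^5)$, we get $\|a_0\|=O(T^{15})$. Divide each coordinate of $a_0$ by $T^{10}$ and write the remainder in binary. This expresses $a_0$ as a sum of $O(T^5)$ terms $\pm2^bu_i$ with $2^b\le T^{10}$.

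Replace each term by $\pm\operatorname{frac}(2^bu_i)$. The sum changes by an integer. That integer has size $O(T^5)$, because $|a_0|\le2$ for large $T$, so we can correct it with $O(T^5)$ digits $\pm1$. Finally, pad with zeros to reach $n=T^6$ digits.

All requirements can be checked exactly, so $T$ and the digits can be found by search. ∎

Fix such a $T$. Edges of level $t$ have length at most $2M\rho^t$, and the values of $\rho^g\lambda$ and $\gamma$ are at most $\eta$ in absolute value. In Lemmas 5 and 7, we measure lengths and lags in units of $\rho^t$.

The following paths in level $t$ are called *threads*.

| | Thread | Alternating sum | Shortcut |
|---|---|---|---|
| (i) | first feeder of a blueprint edge $e$, master, second feeder of $e$ | $\rho^g\lambda[t+g]$ | copy of $e$ at level $t+g$ |
| (ii) | feeder of length $a$, then $H\to X$, then $(M-a)/5$ rounds of $X\to Y\to X$, then $X\to H$ | $a\theta$ | the same feeder at level $t+3$ |
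| (iii) | mirror image of (ii) in an exit half, ending with a feeder of length $M-a$ | $(M-a)\theta$ | the same feeder at level $t+3$ |
| (iv) | chain of an enabled transition from an active state | $\gamma$ | master at level $t+3$ |
| (v) | halting chain, with $q_h$ active | $0$ | none |

**Lemma 5.** *A thread with alternating sum $\ell$ can be taken from every lag $x\in[0,\ell]$. Each thread of kinds (i)–(iv) has the same ends as its shortcut, whose length is $\ell$. Every edge of level at least 3 is the shortcut of a thread at an earlier level.*

*Proof.* In (i), the sum is $a-(M-\rho^g\lambda[t+g])+(M-a)$. The intermediate lags are $a-x$ and $M-a-(\ell-x)$, and both are positive.

In (ii), the sum is
$$a-(M+3)+\tfrac{M-a}{5}(5-5\theta)+(3+M\theta)=a\theta.$$
Up to errors of at most $3\eta$, the intermediate lags are $a$ at $H$, then $M+3-a,\ M-2-a,\ \dots,\ 3$ at $X$, and positive integers at $Y$. Case (iii) follows by reversal, since a run read backward is a run in the reversed graph.

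For a chain with an active state, let $z_i$ be the alternating sum of its first $i$ edges. Then $z_0=0$, $z_1=f$ and $z_{2n+3}=\gamma$. Moreover,
$$z_2<z_4<\dots<z_{2n+2}=\gamma-2,\qquad f+2\le z_3<z_5<\dots<z_{2n+1}, \tag{2}$$
and consecutive terms in each list differ by at least 2. The lag after $i$ edges is $(-1)^{i+1}(z_i-x)$. If $f\ge\frac12$ and $0\le x\le\gamma$, all these lags are nonnegative. This covers (iv) and (v).

In (iv), the master at level $t+3$ has length $\theta(M-\rho^g\lambda[t+3+g])$. For a machine state, $g=1$ and level $t+4$ holds the next configuration, so this length is the value of $\gamma$ at level $t$. For $*$, the values do not depend on the level.

Finally, every copy, feeder and master of level at least 3 arises as listed. For a master, use the transition by which its state was entered. ∎

**Definition 6. Excursion:** An excursion at level $t$ is a nonempty run on edges of level $t$ whose first and last lags are at most $\eta\rho^t$, and whose other lags exceed $\eta\rho^t$.

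**Lemma 7.** *Every excursion follows a thread.*

*Proof.* Within level $t$, a node $p^{t+1}$ has only outgoing edges if $p$ is in class 1, and only incoming edges if $p$ is in class 2. For $p^{t+2}$ the roles are exchanged. A feeder can therefore only be the first or last edge of an excursion.

So an excursion stays within the halting chain, or within one station together with its feeders, master and chains. We count each feeder as part of the half it meets. The master and the chains lead only from $H$ to $H'$.

*The entry half.* Consider an excursion that starts in the entry half. Its *rounded* lags are the integers obtained by replacing $\theta$ and the initial lag by 0. A round $X\to Y\to X$ lowers the rounded lag by 5. The walks in this half with nonnegative rounded lags are as follows.

- **From a feeder.** The lag at $H$ is an address $a$. If the walk continues to $X$, its lags are $3 \bmod 5$ at $X$ and $1\bmod5$ at $Y$. It can return to $H$ only from lag 3, which completes thread (ii). The true lag is then at most $a\theta\le\eta$, so the excursion ends.
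- **From $H$.** The edge to $X$ gives lag $M+3$, which is a dead end.
- **From $X$.** The edge to $Y$ gives lag $M-1$, a dead end. The edge to $H$ gives lag 3, and returning to $X$ then gives lag $M$, a dead end.
- **From $Y$.** The lags at $X$ are $M-6,M-11,\dots,4$, and those at $Y$ are at least 5. The walk reaches neither $H$ nor lag 0.

Each of these walks, even when extended by one edge, uses $Y\to X$ at most $M/5+1$ times and $X\to H$ at most twice. So true and rounded lags differ by at most $\eta+4M\theta\le3\eta$. An excursion thus cannot reach a negative rounded lag, and it can end only at rounded lag 0. The list is therefore exhaustive.

We conclude that an excursion starting in the entry half either is thread (ii) or leaves $H$ by a master or chain. In the latter case its rounded lag at $H$ is 0 (it starts there), 3, or an address $a$ (it has just taken that feeder).

*The exit half.* By reversal, an excursion ending in the exit half either is thread (iii) or enters $H'$ by a master or chain. In the latter case its rounded lag at $H'$ is 0 (it ends there), 3, or $M-a'$ (it next takes the feeder for address $a'$).

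*Masters.* If the excursion uses a master, these two rounded lags sum to $M$ up to an error of $7\eta<1$, and hence exactly. Both $a$ and $M-a'$ are at most $M-5$. So the two lags must be $a$ and $M-a'$ with $a=a'$, which gives thread (i).

*Chains.* The first and last edges of a chain have length at most $2<3-3\eta$. An excursion that uses a chain's first edge therefore starts with it, and one that uses its last edge ends with it. So an excursion that uses any chain edge is a subpath of that chain.

If the chain's state is inactive, only separate edges of length $W>2\eta$ are present, and none is an excursion. Otherwise, an excursion from position $i$ to position $k$ requires $|z_k-z_i|\le2\eta$. By (2), $\frac12\le|f|\le1$ and $|\gamma|\le\eta$, any two of the $z_i$ differ by at least $\frac12-\eta>2\eta$, except for $z_0$ and $z_{2n+3}$.

The excursion is thus the whole chain. Taking its first edge requires $f\ge0$, so it is thread (iv) or (v). ∎

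**Theorem 8.** *For every real number field $K$ of degree at least 8, acceptance of finite lag systems with lengths in $K$ is undecidable.*

*Proof.* We show that $S$ accepts if and only if the machine halts.

If it halts, $q_h$ is active at four consecutive levels, and one of them is divisible by 3. By Lemma 5, the halting chain at that level is an accepting run of $S_\infty$. Repeatedly replace edges of level at least 3 by their threads. Levels decrease with each replacement, so this ends with an accepting run of $S$.

Conversely, suppose $S$ accepts. Take an accepting run of $S_\infty$ with the fewest edges, and let $t$ be the least level it uses. Cut the run at every lag of at most $\eta\rho^t$. Each edge of a later level has length at most $2M\rho^{t+1}=\eta\rho^t$, so it forms a piece by itself. A piece containing an edge of level $t$ is therefore an excursion, and by Lemma 7 it is a thread.

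A thread of kinds (i)–(iv) could be replaced by its shortcut, giving a shorter accepting run. So the thread has kind (v), and the machine halts. ∎

We can now return to the two agents.

**Theorem 9.** *Solvability is undecidable for two disks of diameter 5 on directed straight-edge graphs with rational coordinates, unit waits at every vertex, and touching allowed. This holds under either of the following restrictions.*

*(a) All durations lie in any fixed real number field of degree at least 8.*

*(b) One agent always moves at speed 1, and the other always moves at speed $v=(1+\sqrt2)(1+\sqrt5)(1+\sqrt{13})$.*

*Proof.* Part (a) combines Theorem 8 and Lemma 3.

For (b), take $K=\mathbb Q(\sqrt2,\sqrt5,\sqrt{13})$. It has degree 8 and basis $\{\sqrt k: k\mid130\}$, and $v=\sum_{k\mid130}\sqrt k>33$. It remains to draw each link with Euclidean length $L+Nv$, where $L\in K$ is prescribed and the integer $N$ is ours to choose.

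For large $N$, this length is $\sum c_k\sqrt k$ with large positive rational $c_k$. Each divisor $k>1$ of 130 is a sum of two positive squares, so there is an upward rational vector of length $c_k\sqrt k/2$.

Let the ends of the link, both at height 10, differ horizontally by $\Delta$. Follow the seven upward vectors, move horizontally by $(\Delta+c_1)/2$, follow their negatives in reverse order, and move horizontally by $(\Delta-c_1)/2$. This path has the required ends and length, and it stays at height at least 10.

Its inner vertices are affine functions of $N$ with distinct nonzero linear parts. Choosing $N$ large for each link in turn keeps all vertices distinct. ∎

With fixed waits, there are finitely many plans below any makespan bound, and they can be checked exactly. Theorem 9 therefore also rules out any computable bound on the makespan of solvable two-agent instances. No pruning rule, cutoff or auxiliary solver can make CBS complete on this class.

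**Corollary 10.** *Reachability is undecidable for two-clock timed automata with constants in any fixed real number field of degree at least 8.*

*Proof.* Use the gates as locations, starting at $(p_{\rm in},0)$. Each location has a loop that resets the first clock when it equals 1, so this clock holds the phase. Each link becomes a transition that resets the second clock. Its guard requires the first clock to be at most $\kappa$, and the second to equal the number in $[1,2)$ congruent to the link's phase change. A missed reset of the first clock disables all links. As in Lemma 3, a gate of $p_{\rm end}$ is reachable exactly when the lag system accepts. ∎

**Corollary 11.** *Solvability of two-agent MAPF$_Q$ on directed straight-edge graphs, with unit waits, touching allowed and numbers in binary, is PSPACE-hard.*

*Proof.* Fearnley and Jurdziński (2013) prove PSPACE-hardness of reachability for automata with one counter that starts at 0, stays in $[0,b]$, and changes by integers given in binary. Add a last transition that subtracts the target value.

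Replace each transition that adds $c$ by two lag edges of lengths $b$ and $b+c$. They map $x$ to $x+c$ and enforce $x\le b$ and $x+c\ge0$. Now apply Lemma 3 with $K=\mathbb Q$, whose construction takes polynomial time. ∎

## Undecidability with Free Waits

With free waits, an agent can discard its phase whenever it reaches a vertex. A third agent can prevent this by dictating how long each wait lasts.

**Theorem 12.** *With free waits and touching allowed, solvability is undecidable for three equal disks on directed graphs with piecewise-linear motions. The durations and corner times may be confined to any fixed real number field of degree at least 8.*

*Proof.* Take a lag system in normal form and let $D=1$.

*Pacers.* Pacers 0 and 1 each have one vertex, $h_0=(0,-\frac54)$ and $h_1=(0,\frac54)$, which is both start and goal. Each has one self-directed edge of duration 100, whose traversal we call a *cycle*.

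During a cycle the pacer stays at $h_j$ except for four *signals*. In a signal it moves a distance $\frac12$ and returns, taking time $\frac1{10}$ each way. It is fully displaced:

- *inward*, toward the origin, at time 1;
- *east* at time 3;
- *outward* during $[56,56\frac14]$;
- *west* at time 97.

*Probes.* All vertices of the third agent, the driver, lie within $\frac1{10}$ of the origin. A driver at a vertex conflicts with the inward signal and with no other.

The driver *probes* a signal by visiting, at one instant, the point at distance $\frac12$ from $h_j$ on the side opposite the signal. It approaches along that axis from distance 1 and retreats, taking $\frac1{10}$ each way. The pacer is always within $\frac12$ of $h_j$, so a probe is conflict-free exactly when that signal is fully displaced at that instant.

*Driver edges.* The driver has a start vertex and vertices $(p,j)$ for each node $p$ and $j\in\{0,1\}$. The two vertices for $p_{\rm end}$ are merged to form its goal.

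An initial edge of duration 56 leads to $(p_{\rm in},0)$. It probes the east signals of pacers 0 and 1 at times 4 and 55, respectively.

Each lag edge $p\to p'$ of length $\ell$ gives edges $(p,j)\to(p',1-j)$ of duration $12+\ell$. Such an edge probes:

1. the west signal of pacer $j$ at time 1;
2. the east signal of pacer $j$ at time $9+\ell$;
3. the outward signal of pacer $1-j$ at time $11+\ell$.

Outside probes, the driver follows polygonal routes in the horizontal strip between $h_0$ and $h_1$, at distance at least 1 from both. It stands at $(5,0)$ within $\frac1{10}$ of time $7+\ell$, or of times 2 and 53 on the initial edge.

*A solution gives a run.* The initial edge forces cycles of pacers 0 and 1 to start at times $s_0$ and $s_1=s_0+51$.

Inductively, suppose the current cycles of pacers $j$ and $1-j$ started at $s_i$ and $s_{i+1}=s_i+51+x_i$, with $x_i\in[0,\frac14]$. Suppose also that the driver reached $(p,j)$ by time $s_{i+1}+6$.

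The next west probe must meet the cycle that started at $s_i$. Any later cycle would have made its inward signal, 96 time units before the probe, while the driver stood at $(p,j)$. The east probe then forces a new cycle to start at
$$s_{i+2}=s_i+102+\ell=s_{i+1}+51+(\ell-x_i).$$
The outward probe occurs at time $56+\ell-x_i$ of the other pacer's cycle, so it succeeds exactly when $x_{i+1}=\ell-x_i\ge0$. The edge ends at $s_{i+2}+6$, which continues the induction. Thus the driver follows a run to $p_{\rm end}$.

*A run gives a solution.* Use the schedule just described. During a driver edge, the only signals are the probed ones and the inward ones, and the latter occur while the driver is at $(5,0)$. An outward displacement only increases the distance to a driver in the strip. The pacers remain at least $\frac32$ apart. After the driver reaches its goal, they finish their cycles and stop. Theorem 8 now gives the result. ∎

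## Restoring Completeness for Two Agents

Theorem 9 depends on both fixed waits and permitted touching. If either is dropped, the relative times from which the goals can be reached form finitely many intervals. These intervals take the place of the finitely many states used by TRDP. The endpoint argument below resembles the standard one for first-return maps of interval exchanges (see Keane 1975).

**Theorem 13.** *There is a complete algorithm for two disks with piecewise-linear motions and algebraic durations if (a) waits are free, or (b) conflicts are strict.*

*Proof.* A state $(i,u,e,x)$ records that agent $i$ is ready at vertex $u$, while the other agent has time $x\in[0,w(e)]$ left on edge $e$. We represent free waits by stationary unit edges that may be entered partway through. The state space is a finite collection of bounded ranges of $x$.

In a transition, agent $i$ chooses an action and time advances until one of the two actions ends, provided that no conflict occurs. In a tie, $i$ remains the ready agent.

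In an *initial* state, agent 1 is at its start and agent 2 is beginning an action at its start. In a *final* state, $u$ is the goal of agent $i$, $e$ is the wait edge at the other goal, and the two goals do not conflict. Let $B$ be the set of states from which a final state is reachable. We claim that $B$ is a finite union of intervals.

*Free waits.* Fix $(i,u,e)$. The values of $x$ at which the agents do not conflict form finitely many intervals $J$. Within one such interval, agent $i$ can wait to pass from any value to any smaller one. So $B\cap J$ is an interval.

*Fixed waits and strict conflicts.* A completion from a state of $B$ has minimum separation greater than $D$. It remains valid after a small time shift of one agent. So $B$ is open in each range, and its components have positive length.

The transitions are finitely many maps $x\mapsto x-w(e')$ and $x\mapsto w(e')-x$, each defined on an interval. Let $F$ be the finite set of endpoints of these intervals and of the ranges. Only finitely many components of $B$ have a point of $F$ in their closure. Choose $\varepsilon>0$ no larger than any of their lengths. All final states lie in such components.

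We show that every component $I$ has length at least $\varepsilon$, by induction on the least number of transitions from $I$ to a final state. We may assume that the closure of $I$ avoids $F$. The first transition $\varphi$ of a shortest such path is then an isometry defined on an open interval containing that closure. It leads into a component $I'$ of length at least $\varepsilon$.

If $I'$ extended beyond $\varphi(I)$, pulling it back would extend $I$ within $B$. Hence $|I|\ge|I'|\ge\varepsilon$. The ranges are bounded, so the claim follows.

*The algorithm.* For $N=1,2,\dots$, test two statements:

1. Some initial state reaches a final state in at most $N$ transitions.
2. Some union of at most $N$ intervals contains all final states, contains every predecessor of each of its members, and contains no initial state.

Both are first-order statements about the reals with algebraic coefficients, so they are decidable (Tarski 1951). If the first holds, an algebraic witness can be computed, and it gives a solution. If the second holds, the instance is unsolvable. On a solvable instance the first eventually holds. On an unsolvable instance, $B$ itself eventually satisfies the second. ∎

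## Conclusion

For disks that may touch, on directed graphs with piecewise-linear motions and algebraic durations, completeness is lost at two agents with fixed waits and at three agents with free waits. Both numbers are exact. The single relative time that TRDP compares for a pair of agents can already support an arbitrary computation. For a pair, completeness returns if waits may have any duration or if touching is a conflict.

Our reductions use directed edges and unequal speeds, so they make no claim about undirected grid benchmarks with identical agents. We also have not determined the least field degree for which Theorem 8 holds.
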